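\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\nn}[1]{\llbracket #1\rrbracket}
\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\newcommand{\WL}{\operatorname{1WL}}
\allowdisplaybreaks

\begin{document}

\title{Nearly optimal average-case convergence\\ of extendible quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-extendible measurements of Singh, Nuradha, and Wilde are semidefinite outer approximations of one-way LOCC measurements. The known convergence bounds for general measurements require $k$ to be polynomial in the dimension of the extended system. Here we prove that, for $u=(1+2\ln|A|)/k\le1$, every $k$-extendible measurement on $AB$ is within $O(\sqrt u\,\ln(2/u))$ of a one-way LOCC measurement in normalized Hilbert--Schmidt distance. The bound depends neither on $|B|$ nor on the number of outcomes. A level of order $\ln|A|$ is necessary, and the exponent of $k$ is optimal. The result follows from a de Finetti theorem that holds in trace norm, with logarithmic dependence on dimension, whenever each extending system has nearly maximal min-entropy given the others. As an application, we show that the extendible converse for $n$ uses of a channel, taken at level $2^{nR}$ with $R$ above the entanglement-assisted capacity, has an asymptotic rate between the unassisted classical capacity and the unassisted strong converse capacity.
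\end{abstract}

\section{Introduction}

Measurements implemented by local operations and classical communication (LOCC) are hard to optimize over, even when the communication goes in one direction~\cite{CLM14}. Singh, Nuradha, and Wilde~\cite{SNW24} proposed to relax them to $k$-extendible measurements, which Alice can perform with $k$ Bobs at once. This gives a hierarchy of semidefinite programs (SDPs) that converges to one-way LOCC, and it sharpens the Matthews--Wehner converse for classical communication~\cite{MW14}.

The value of such a hierarchy depends on how large $k$ has to be. The estimate in~\cite[Theorem~2]{SNW24} rests on a constrained de Finetti theorem of Berta, Borderi, Fawzi, and Scholz~\cite{BBFS22}. For constant error in normalized trace norm, it asks for $k$ of order $|A||B|^6|Y|^6$, where $|Y|$ is the number of outcomes. This is exponential in the number of qubits. Experience with states suggests that little better is possible, because the antisymmetric state of two $d$-level systems is $(d-1)$-extendible and far from separable~\cite{CKMR07}.

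In this paper, we show that measurements behave differently. For a fixed number of outcomes and fixed error in the same norm, a level proportional to the number of Alice's qubits suffices, however large Bob's system is. In normalized Hilbert--Schmidt distance, the number of outcomes drops out too. If Alice is also forbidden to signal, the hierarchy converges to local measurements with shared randomness at a rate independent of both dimensions. These are average-case statements, and we show that they fail in operator norm. They are nevertheless strong enough to turn solutions of the SDP in~\cite{SNW24} into codes.

Logarithmic dependence on dimension is known for states when the observer is restricted. Brand\~ao, Christandl, and Yard proved it for one-way LOCC tests~\cite{BCY11}, and Jeronimo, Wu, and Xu recently extended it to all tests with positive partial transpose (PPT)~\cite{JWX26}. These norms do not control the distances considered here. For example, the measurement of the swap operator on $\mathbb C^d\otimes\mathbb C^d$ is far from one-way LOCC, although PPT tests distinguish its Choi state from a product state only with bias $O(1/d)$. For non-signalling boxes with classical inputs, Brand\~ao and Harrow obtained a bound independent of the number of inputs~\cite{BH17}. Our result for local measurements is an average-case counterpart for quantum inputs. Related hierarchies and de Finetti theorems appear in~\cite{DPS04,MSW17,DONG25}.

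Our proof uses two tools from~\cite{JWX26}: a channel that forges new Bobs from old ones, and the repeated doubling of their number. The new step is Lemma~\ref{lem:forge}, which shows that under a min-entropy condition the forgery passes \emph{every} test. We express the forging error as the value at zero of a bounded analytic function. The conditional mutual information controls this function on a real interval, and polynomial extrapolation then controls it at zero.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:conv} states the de Finetti theorem, the convergence rates, and the lower bounds. Section~\ref{sec:cap} treats classical communication. The longer proofs are in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

All systems are finite dimensional. We write $\pi_A=I_A/|A|$, and $\tr$ for the trace divided by the dimension. Subscripts on a state denote marginals. The symbol $B_i^j$ stands for the copies $B_i\cdots B_j$ of $B$, and $y_i^j$ for a tuple. Entropies and mutual informations are in nats, and capacities are in bits. The Choi operator of a channel is $\Gamma^{\mathcal N}_{AB}=\sum_{i,j}|i\rangle\!\langle j|\otimes\mathcal N(|i\rangle\!\langle j|)$.

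A positive operator-valued measure (POVM) on $AB$ belongs to $\WL$ if its elements have the form $\Lambda^y=\sum_zE^z_A\otimes T^{z,y}_B$, where $\{E^z\}_z$ and each $\{T^{z,y}\}_y$ are POVMs.

\begin{definition}[\cite{SNW24}]\label{def:ext}
A POVM $\{P^y_{AB}\}_y$ is $k$-extendible if there is a POVM $\{G^{y_1^k}\}$ on $AB_1^k$, invariant under simultaneous permutations of the systems $B_i$ and the outcomes $y_i$, such that
\begin{align}
\sum_{y_2^k}G^{y_1^k}&=P^{y_1}_{AB_1}\otimes I_{B_2^k},\label{eq:marg}\\
\sum_{y_k}\Tr_A G^{y_1^k}&=W^{y_1^{k-1}}_{B_1^{k-1}}\otimes I_{B_k}\label{eq:ns}
\end{align}
for some operators $W^{y_1^{k-1}}$. It is $k$-PPT-extendible if, in addition, each $G^{y_1^k}$ stays positive under transposition of $B_1^i$ for every $i$.
\end{definition}

Every POVM in $\WL$ is $k$-PPT-extendible for all $k$. We compare POVMs by the normalized Hilbert--Schmidt distance
\begin{equation}
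d_2(P,\Lambda)\coloneqq\Big(\sum_y\tr\big[(P^y-\Lambda^y)^2\big]\Big)^{1/2}.
\end{equation}
The trace norm of the difference of their Choi states is $\sum_y\tr|P^y-\Lambda^y|$, which is at most $\sqrt{|Y|}\,d_2(P,\Lambda)$.

Our bounds are expressed through the increasing function
\begin{equation}
\zeta(u)\coloneqq60\sqrt u\,\big(5+\ln(1/u)\big),\qquad 0<u\le1.
\end{equation}
We have not optimized the constants.

\section{Convergence of \texorpdfstring{$k$}{k}-extendible measurements}\label{sec:conv}

We begin with states. Below, $F=BY$ comprises the input and the output of one Bob. Both may be quantum, and $B$ may be trivial.

\begin{theorem}\label{thm:main}
Let $\omega_{AF_1^k}$ be a state that is invariant under permutations of the systems $F_i=B_iY_i$ and satisfies
\begin{align}
\omega_{F_1^k}&\le\lambda\,\omega_{F_1^{k-1}}\otimes\pi_{F_k},\label{eq:dom}\\
\omega_{F_1^{k-1}B_k}&=\omega_{F_1^{k-1}}\otimes\pi_{B_k}.\label{eq:lin}
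\end{align}
Let $(1+I(A;F_1^k)_\omega)/k\le u\le1$. Then there is a separable state $\sigma_{AF}=\sum_zp_z\,\alpha^z_A\otimes\tau^z_F$, with $\sigma_A=\omega_A$, $\sigma_F=\omega_F$, and $\tau^z_B=\pi_B$ for all $z$, such that
\begin{equation}\label{eq:main}
\big|\Tr[H(\omega_{AF}-\sigma_{AF})]\big|\le\zeta(u)\,\nn H_\omega
\end{equation}
for every Hermitian operator $H_{AF}$, where
\begin{equation}\label{eq:norm}
\nn H_\omega^2\coloneqq\lambda\Tr[(\omega_A\otimes\pi_F)H^2]+\Tr[\omega_{AF}H^2].
\end{equation}
In particular, $\|\omega_{AF}-\sigma_{AF}\|_1\le\sqrt{\lambda+1}\,\zeta(u)$.

If a subsystem $A'$ of $A$ satisfies $\omega_{A'F_1^k}=\omega_{A'}\otimes\omega_{F_1^k}$, then one can also require $\alpha^z_{A'}=\omega_{A'}$ for all $z$.
\end{theorem}

\begin{proof}
See Appendices~\ref{app:forge} and~\ref{app:main}.
\end{proof}

Condition~\eqref{eq:dom} says that the min-entropy of one Bob, relative to the marginal of the others, is within $\ln\lambda$ of its maximum. Neither~\eqref{eq:dom} nor~\eqref{eq:lin} involves Alice.

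For measurements, \eqref{eq:dom} comes for free. If $Y_k$ is classical, then each diagonal block of $\omega_{F_1^k}$ with respect to $Y_k$ is at most the sum of the blocks. Hence \eqref{eq:lin} implies \eqref{eq:dom} with $\lambda=|Y|$. If $Y_k$ is quantum, the standard inequality $\rho_{RY}\le|Y|\,\rho_R\otimes I_Y$ gives $\lambda=|Y|^2$.

\begin{remark}
Let $\omega$ be a permutation-invariant state of $k+1$ copies of $F$ with $\omega\le\lambda\,\omega_{F_1^k}\otimes\pi_F$. Take $A$ to be the last copy and $B$ to be trivial. Then $I(A;F_1^k)\le\ln\lambda$, so for $k\ge1+\ln\lambda$ the two-body marginal is within $\sqrt{\lambda+1}\,\zeta((1+\ln\lambda)/k)$ of a separable state in trace norm, in every dimension. The threshold $k\approx\lambda$ is optimal up to logarithms. Indeed, the normalized projection onto the antisymmetric subspace of $(\mathbb C^{2k})^{\otimes(k+1)}$ admits $\lambda=2(k+1)$, and its two-body marginal is at distance at least $1$ from all separable states.
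\end{remark}

\subsection{Convergence to one-way LOCC}

\begin{theorem}\label{thm:povm}
Let $k\ge1+2\ln|A|$. For every $k$-extendible POVM $P$ on $AB$, there is a POVM $\Lambda\in\WL$ with
\begin{equation}
d_2(P,\Lambda)\le\sqrt2\,\zeta\!\left(\frac{1+2\ln|A|}{k}\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $G$ be an extension of $P$, and set
\begin{equation}\label{eq:choi}
\omega_{AF_1^k}=\frac1{|A||B|^k}\sum_{y_1^k}G^{y_1^k}\otimes\kb{y_1^k}.
\end{equation}
Condition~\eqref{eq:ns} gives~\eqref{eq:lin}, and hence~\eqref{eq:dom} with $\lambda=|Y|$. Moreover, $I(A;F_1^k)\le2\ln|A|$. Take the state $\sigma$ from Theorem~\ref{thm:main}. By its marginal conditions, $E^z=|A|p_z\alpha^z$ and $T^{z,y}=|B|\langle y|\tau^z|y\rangle$ are POVMs, and they define some $\Lambda\in\WL$.

Choose $H=\sum_y(P^y-\Lambda^y)\otimes\kb y$. By~\eqref{eq:marg}, the left side of~\eqref{eq:main} equals $d_2(P,\Lambda)^2$. The first term of~\eqref{eq:norm} also equals $d_2(P,\Lambda)^2$. The second term is no larger, because $P^y\le I$.
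\end{proof}

For $|A|\ge2$, accuracy $\delta$ is therefore reached at level
\begin{equation}
k=O\big(\delta^{-2}\ln^2(2/\delta)\ln|A|\big).
\end{equation}
An extension consists of $|Y|^k$ matrices of size $|A||B|^k$. For fixed $\delta$, an SDP of quasi-polynomial size $\exp(O(\ln|A|\ln(|B||Y|)))$ thus determines the $d_2$-distance of a given POVM from $\WL$ to within $\delta$.

\subsection{Convergence to local measurements}

Approximating measurements that use no communication was left as a future direction in~\cite{SNW24}. If shared randomness is allowed, extending Bob's system is already enough.

\begin{theorem}\label{thm:lo}
Let $\{G^{x,y_1^k}\}$ be a POVM on $AB_1^k$ that is invariant under permutations of the Bobs and satisfies $\sum_{y_2^k}G^{x,y_1^k}=P^{x,y_1}_{AB_1}\otimes I$. Suppose that the operators $\sum_xG^{x,y_1^k}$ act trivially on $A$ and satisfy~\eqref{eq:ns}. If $k\ge1+\ln|X|$, then some mixture of product POVMs $\Lambda^{x,y}=\sum_zp_zE_A^{z,x}\otimes T_B^{z,y}$ satisfies
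\begin{equation}
d_2(P,\Lambda)\le\sqrt2\,\zeta\!\left(\frac{1+\ln|X|}{k}\right).
\end{equation}
\end{theorem}

\begin{proof}
Form~\eqref{eq:choi} with an extra classical register $X$. Apply Theorem~\ref{thm:main} with $AX$ as Alice's system and with $A'=A$. Since $A$ is independent of $F_1^k$, we have $I(AX;F_1^k)=I(X;F_1^k|A)\le\ln|X|$. The last assertion of Theorem~\ref{thm:main} makes $E^{z,x}=|A|\langle x|\alpha^z|x\rangle$ a POVM for each $z$. Define $T^{z,y}$ as before, and take $H=\sum_{x,y}(P^{x,y}-\Lambda^{x,y})\otimes\kb{x,y}$. Both terms of~\eqref{eq:norm} are at most $d_2(P,\Lambda)^2$, because $\langle x|\omega_{AX}|x\rangle\le\pi_A$ and $P^{x,y}\le I$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies equally to channels $AB\to XY$ with quantum outputs. Suppose that such a channel has a symmetric $k$-extension in which no party signals to the others, as in~\cite{BBFS22}, and that $k\ge1+2\ln|X|$. Then its Choi state is within $\sqrt{|Y|^2+1}\,\zeta((1+2\ln|X|)/k)$ in trace norm of that of a mixture of product channels. Neither input dimension appears.
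\end{remark}

\subsection{Lower bounds}

The following examples apply even with PPT constraints.

\begin{proposition}\label{prop:lower}
There are constants $c,c'>0$ with the following properties.
\begin{enumerate}
\item For all large even $N$, there is a two-outcome $\lfloor cN\rfloor$-PPT-extendible POVM with $|A|=2^N$ and $|B|=N$ whose $d_2$-distance from $\WL$ is at least $1/9$.
\item For all large $d$ and $k=\lfloor cd\rfloor$, there is a two-outcome $k$-PPT-extendible POVM with $|A|=d$ and $|B|=2d$ whose $d_2$-distance from $\WL$ is at least $c'/\sqrt k$. Its distance from $\WL$ in operator norm is at least $c'$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By the first example, the level needed for a small constant error is $\Theta(\ln|A|)$. The second example matches Theorem~\ref{thm:povm} up to a power of $\ln k$, and it rules out a worst-case version of that theorem.

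\section{Application to one-shot classical capacity}\label{sec:cap}

Let $C^\varepsilon(\mathcal N)$ be the largest value of $\log_2M$ for which $M$ messages can be sent through one use of $\mathcal N_{A\to B}$ with average error at most $\varepsilon$.

The level-$k$ converse is $C_k^\varepsilon(\mathcal N)\coloneqq-\log_2\min q$. The minimum is over states $\alpha_A$ and permutation-invariant families of positive operators $Q^{y_1^k}$ on $AB_1^k$, with $y_i\in\{0,1\}$, that satisfy~\eqref{eq:ns} and
\begin{gather}
\sum_{y_1^k}Q^{y_1^k}=\alpha_A\otimes I,\qquad
\sum_{y_2^k}Q^{0,y_2^k}=Q_{AB_1}\otimes I,\label{eq:sdp1}\\
\Tr_AQ_{AB}\le qI_B,\qquad\Tr[Q_{AB}\Gamma^{\mathcal N}_{AB}]\ge1-\varepsilon.\label{eq:sdp2}
\end{gather}
All statements below hold with or without the PPT constraints. With them, this is the program of~\cite[Theorem~1]{SNW24} supplemented by the second equation in~\eqref{eq:sdp1}, which is the marginal condition~\eqref{eq:marg} of Definition~\ref{def:ext}.

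\begin{theorem}\label{thm:oneshot}
Let $\mu=|B|\,\|\Gamma^{\mathcal N}\|_\infty$, and let $\varepsilon,\delta>0$ satisfy $\varepsilon+3\delta<1$. If $u=(1+2\ln|A|)/k\le1$ and $\zeta(u)\le\delta/(2\sqrt\mu)$, then
\begin{equation}\label{eq:sandwich}
C^\varepsilon(\mathcal N)\le C_k^\varepsilon(\mathcal N)\le C^{\varepsilon+3\delta}(\mathcal N)+\log_2(4/\delta^2).
\end{equation}
Conversely, there is $c>0$ such that for all large $d$ some channel with $\mu=|A|=d$ has $C^{1/4}=O(1)$ and $C_k^{1/16}\ge\log_2d$ at $k=\lfloor cd\rfloor$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cap} for~\eqref{eq:sandwich} and Appendix~\ref{app:lower} for the example.
\end{proof}

The number $\log_2\mu$ is the max-relative entropy between $\mathcal N$ and the completely depolarizing channel. For $|A|\ge2$, a level
\begin{equation}
k=O\big(\mu\,\delta^{-2}\ln^2(2\mu/\delta)\ln|A|\big)
\end{equation}
suffices for~\eqref{eq:sandwich}, and the example shows that the power of $\mu$ cannot be lowered.

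\subsection{The \texorpdfstring{$n$}{n}-shot setting}

For many channel uses, $\log_2\mu$ can be replaced by the entanglement-assisted classical capacity $C_E$. Let $C(\mathcal N)$ be the unassisted classical capacity, and let
\begin{equation}
C^\dagger(\mathcal N)\coloneqq\sup_{\varepsilon<1}\limsup_{n\to\infty}\tfrac1nC^\varepsilon(\mathcal N^{\otimes n})
\end{equation}
be the strong converse capacity.

\begin{theorem}\label{thm:nshot}
Let $\mathcal N$ be a channel, let $R>C_E(\mathcal N)$, and let $k_n\ge2^{nR}$. For every $\varepsilon\in(0,1)$, all limit points of the sequence $\frac1nC^\varepsilon_{k_n}(\mathcal N^{\otimes n})$ lie in the interval $[C(\mathcal N),C^\dagger(\mathcal N)]$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

The sequence therefore converges to the classical capacity whenever $\mathcal N$ has the strong converse property. The sufficient exponent of the level is an information quantity of the channel, and it can be far smaller than $\log_2|B|$.

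\section{Conclusion and future works}

We showed that $k$-extendible measurements approximate one-way LOCC in normalized Hilbert--Schmidt distance once $k$ is of order $\ln|A|$, and that this order is necessary. The reason is that non-signalling forces the extension to have high conditional min-entropy, which excludes the antisymmetric obstruction. We also determined, up to logarithms and in terms of the parameter $\mu$, the worst-case level at which the converse of~\cite{SNW24} becomes achievable.

We do not know whether the factor $\ln(1/u)$ in $\zeta$ is needed. It also remains open whether Theorem~\ref{thm:main} holds with an arbitrary reference state in place of $\pi_F$. That extension would replace $\log_2\mu$ in Theorem~\ref{thm:oneshot} by the max-information of the channel.

\onecolumn
\appendix

\subsection{Forging against arbitrary tests}\label{app:forge}

We use the inner product $\langle X,Z\rangle=\Tr[X^\dagger Z]$. For an operator $\rho$ and $t\in[0,1]$, define
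\begin{equation}
J_{\rho,t}(X)\coloneqq t\rho X+(1-t)X\rho .
\end{equation}
This map is linear in $\rho$. As an operator on the Hilbert--Schmidt space, it is positive semidefinite if $\rho\ge0$ and invertible if $\rho>0$. For $\rho>0$, the derivative of the matrix logarithm at $\rho$ is
\begin{equation}\label{eq:T}
\mathcal T_\rho(X)=\int_0^\infty(\rho+v)^{-1}X(\rho+v)^{-1}\,dv=\int_0^1J_{\rho,t}^{-1}(X)\,dt .
\end{equation}
Indeed, in an eigenbasis of $\rho$, both integrals multiply $X_{ij}$ by $(\ln\rho_i-\ln\rho_j)/(\rho_i-\rho_j)$, read as $1/\rho_i$ when $\rho_i=\rho_j$. The map $\mathcal T_\rho$ is completely positive and self-adjoint, and $\mathcal T_\rho(\rho)=I$.

Given a state $\omega_{ACF}$, restrict $C$ to the support of $\omega_C$ and set
\begin{equation}\label{eq:tilde}
\widetilde\omega_{AF}\coloneqq\Tr_C\big[\omega_{AC}\,\mathcal T_{\omega_C}(\omega_{CF})\big],
\end{equation}
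with identities suppressed. Up to a transpose on $F$, this is the forged state of~\cite{JWX26}. In particular, it is Hermitian.

\begin{lemma}\label{lem:forge}
Suppose that $\omega_{CF}\le\lambda\,\omega_C\otimes\pi_F$ and $I(A;F|C)_\omega\le\eta$, where $0<\eta\le1$. Then every Hermitian $H_{AF}$ satisfies
\begin{equation}
\big|\Tr[H(\omega_{AF}-\widetilde\omega_{AF})]\big|\le4\sqrt\eta\,\big(5+\ln(1/\eta)\big)\,\nn H_\omega .
\end{equation}
\end{lemma}

\begin{proof}
Taking traces shows that $\lambda\ge1$. Mixing $\omega$ with a small multiple of $\pi_A\otimes\omega_{CF}$ leaves $\omega_{CF}$ unchanged. By concavity of the conditional entropy, it does not increase $I(A;F|C)=S(F|C)-S(F|AC)$. By continuity, we may therefore assume that $\omega_{AC}>0$.

Put
\begin{equation}
\omega_0=\omega_{AC}\otimes\pi_F,\qquad\omega_1=\omega_{ACF},\qquad\Delta=\omega_1-\omega_0,\qquad\omega_s=\omega_0+s\Delta .
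\end{equation}
A bar will denote the partial trace over $A$. Let $a^2=\lambda\Tr[\omega_0H^2]$ and $b^2=\Tr[\omega_1H^2]$, and normalize $H$ so that $\nn H_\omega^2=a^2+b^2=1$.

\emph{Step 1: the conditional mutual information as a squared residual.}
The function $s\mapsto D(\omega_s\|\omega_0)$ vanishes at zero together with its first derivative. Its second derivative on $[0,1)$ is $\langle\Delta,\mathcal T_{\omega_s}(\Delta)\rangle$. Taylor's formula and~\eqref{eq:T} give
\begin{equation}\label{eq:Dint}
D(\omega_1\|\omega_0)=\int_0^1(1-s)\int_0^1\big\langle\Delta,J_{\omega_s,t}^{-1}(\Delta)\big\rangle\,dt\,ds,
\end{equation}
and the same formula holds with bars. Quadratic representations of this kind are standard~\cite{LR99}, and one is used for PPT tests in~\cite{JWX26}.

Define an operator on $CF$ and a residual on $ACF$ by
\begin{equation}
L_{s,t}=J_{\bar\omega_s,t}^{-1}(\bar\Delta),\qquad E_{s,t}=\Delta-J_{\omega_s,t}(I_A\otimes L_{s,t}).
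\end{equation}
For $L=L_{s,t}$ with $s\in[0,1)$, tracing out $A$ gives
\begin{equation}
\langle I\otimes L,J_{\omega_s,t}(I\otimes L)\rangle=\langle L,J_{\bar\omega_s,t}(L)\rangle=\langle L,\bar\Delta\rangle=\langle I\otimes L,\Delta\rangle .
\end{equation}
Expanding the square, we obtain
\begin{equation}
e(s,t)\coloneqq\big\langle E_{s,t},J_{\omega_s,t}^{-1}(E_{s,t})\big\rangle=\big\langle\Delta,J_{\omega_s,t}^{-1}(\Delta)\big\rangle-\big\langle\bar\Delta,J_{\bar\omega_s,t}^{-1}(\bar\Delta)\big\rangle .
\end{equation}
Since $I(A;F|C)=D(\omega_1\|\omega_0)-D(\bar\omega_1\|\bar\omega_0)$, the nonnegative function $e$ satisfies
\begin{equation}\label{eq:budget}
\int_0^1(1-s)\int_0^1e(s,t)\,dt\,ds\le\eta .
\end{equation}

\emph{Step 2: a scalar function.}
Let $f(s)=\int_0^1\Tr[HE_{s,t}]\,dt$. We claim that
\begin{equation}\label{eq:f0}
f(0)=\Tr[H(\omega_{AF}-\widetilde\omega_{AF})].
\end{equation}
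First, $\Tr[H\omega_0L]=\Tr[HL\omega_0]$ for every operator $L$ on $CF$. By linearity it suffices to check this for $H=X_A\otimes U_F$ and $L=Z_C\otimes V_F$, where both sides equal $\Tr[\omega_{AC}(X\otimes Z)]\tr[UV]$. Second, \eqref{eq:T} gives
\begin{equation}
\int_0^1L_{0,t}\,dt=\mathcal T_{\omega_C\otimes\pi_F}(\bar\Delta)=|F|\,\mathcal T_{\omega_C}(\omega_{CF})-I .
\end{equation}
Thus $f(0)=\Tr[H\Delta]-\Tr[H\widetilde\omega_{AF}]+\Tr[H\omega_0]$, which is~\eqref{eq:f0}.

For $0\le s\le1/(2\lambda)$, we have $\langle H,J_{\omega_s,t}(H)\rangle=\Tr[\omega_sH^2]\le a^2/\lambda+sb^2\le1/\lambda$. The Cauchy--Schwarz inequality gives $|f(s)|^2\le\lambda^{-1}\int_0^1e(s,t)\,dt$. On this interval $1-s\ge1/2$. By~\eqref{eq:budget}, the rescaled function $g(z)\coloneqq f(z/(2\lambda))$ therefore obeys
\begin{equation}\label{eq:L2}
\int_0^1|g(z)|^2\,dz\le4\eta .
\end{equation}

\emph{Step 3: analytic continuation.}
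Fix $t$, and write $K=J_{\bar\omega_0,t}$ and $M=J_{\bar\Delta,t}$. The hypothesis $\bar\omega_1\le\lambda\bar\omega_0$ gives $-\lambda K\le M\le\lambda K$. Hence $L_{s,t}=(K+sM)^{-1}(\bar\Delta)$ is analytic in the complex disc $|s|<1/\lambda$, and so is $f$.

By convexity of $x\mapsto1/x$, applied in an eigenbasis of $\bar\omega_0$,
\begin{equation}
\langle\bar\Delta,K^{-1}(\bar\Delta)\rangle\le\Tr[\bar\Delta^2\bar\omega_0^{-1}]=\Tr[\bar\omega_1\bar\omega_0^{-1}\bar\omega_1]-1\le\lambda .
\end{equation}
The last step uses $\|\bar\omega_1^{1/2}\bar\omega_0^{-1}\bar\omega_1^{1/2}\|_\infty\le\lambda$. Now let $|s|\le1/(2\lambda)$ and $L=L_{s,t}$. The inverse of $1+sK^{-1/2}MK^{-1/2}$ has norm at most $2$, so
\begin{equation}
\langle L,J_{\bar\omega_0,t}(L)\rangle\le4\lambda,\qquad\langle L,J_{\bar\omega_1,t}(L)\rangle\le4\lambda^2 .
\end{equation}
Write $J_{\omega_s,t}=(1-s)J_{\omega_0,t}+sJ_{\omega_1,t}$, and apply the Cauchy--Schwarz inequality to each of these two positive semidefinite forms. This gives
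\begin{equation}
\big|\langle H,J_{\omega_s,t}(I\otimes L)\rangle\big|\le\frac32\cdot\frac a{\sqrt\lambda}\cdot2\sqrt\lambda+\frac1{2\lambda}\cdot b\cdot2\lambda=3a+b .
\end{equation}
Also $|\Tr[H\Delta]|\le a+b$. We conclude that $|g(z)|\le4a+2b\le5$ for all complex $|z|\le1$.

\emph{Step 4: extrapolation to zero.}
Let $p$ be the Taylor polynomial of $g$ at zero of degree $n-1$. By Cauchy's estimates, all Taylor coefficients of $g$ have modulus at most $5$. Hence $|g-p|\le10\cdot2^{-n}$ on $[0,\frac12]$.

The orthonormal Legendre polynomial of degree $j$ on $[0,\frac12]$ has squared value $2(2j+1)$ at zero, and $\sum_{j<n}2(2j+1)=2n^2$. Expanding $p$ in these polynomials and using~\eqref{eq:L2}, we find
\begin{equation}
|g(0)|=|p(0)|\le\sqrt2\,n\,\|p\|_{L^2[0,1/2]}\le n\big(2\sqrt{2\eta}+10\cdot2^{-n}\big).
\end{equation}
Choose $n=\lceil\log_2(10/\sqrt\eta)\rceil$, which is at most $5+\ln(1/\eta)$. Then $|g(0)|\le4n\sqrt\eta$, and~\eqref{eq:f0} completes the proof.
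\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We follow the doubling scheme of~\cite{JWX26}. We must check that it preserves our hypotheses, and we estimate its error with Lemma~\ref{lem:forge}.

Restrict $A$ to the support of $\omega_A$. Compressing $H$ to that support preserves the left side of~\eqref{eq:main} and does not increase $\nn H_\omega$. After this restriction, $\nn\cdot_\omega$ is a norm.

If $u>1/5$, take $\sigma=\omega_A\otimes\omega_F$. Since $\omega_F\le\lambda\pi_F$, the Cauchy--Schwarz inequality bounds the left side of~\eqref{eq:main} by $\sqrt2\,\nn H_\omega$, which suffices. So assume that $u\le1/5$. Then $k\ge5$ and $m_0\coloneqq\lfloor k/3\rfloor\ge k/5$. Write $I_0=I(A;F_1^k)_\omega$.

Call a state of $A$ and several Bobs \emph{admissible} if it is invariant under permutations of the Bobs, satisfies~\eqref{eq:dom} and~\eqref{eq:lin}, has marginal $\omega_A$, and has mutual information at most $I_0$ between $A$ and the Bobs. If $A'$ is given, we also require it to be independent of the Bobs.

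\emph{One doubling.}
Let $\rho$ be admissible with $3m$ Bobs. By the chain rule, there is $0\le\ell<m$ such that the group $C=F_1^\ell$ and one further Bob $F$ satisfy
\begin{equation}\label{eq:chain}
I(A;F|C)_\rho\le I_0/m .
\end{equation}
Let $D$ be a list of $2m$ Bobs disjoint from $C$. For $X$ on the support of $\rho_C$, define the forging channel
\begin{equation}
\mathcal F_D(X)=\big(\Tr_C[\mathcal T_{\rho_C}(X)\,\rho_{CD}]\big)^T .
\end{equation}
It is the composition of $\mathcal T_{\rho_C}$ with the map whose Choi operator is $\rho_{CD}^T$, so it is completely positive. It preserves the trace because $\Tr[\rho_C\mathcal T_{\rho_C}(X)]=\Tr X$.

With $\mathcal T_{\rho_C}$ held fixed, the formula for $\mathcal F_D$ is linear in $\rho_{CD}$ and sends positive operators to completely positive maps. By~\eqref{eq:dom} and~\eqref{eq:lin}, for each Bob $F_i$ in $D$ we therefore have
\begin{equation}\label{eq:inherit}
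\Tr_{F_i}\circ\,\mathcal F_D=\mathcal F_{D\setminus i},\qquad
\Tr_{Y_i}\circ\,\mathcal F_D=\mathcal F_{D\setminus i}\otimes\pi_{B_i},\qquad
\lambda\,\mathcal F_{D\setminus i}\otimes\pi_{F_i}-\mathcal F_D\ \text{ is completely positive}.
\end{equation}

Apply $\mathcal F_D$ to each of three disjoint groups of $\ell$ Bobs in $\rho$, discard the unused Bobs, and permute the $6m$ outputs uniformly at random. Call the result $\rho'$.

The state $\rho'$ arises from $\rho$ by a channel on the Bobs. So the marginal on $A$ is unchanged, the mutual information does not increase, and $A'$ remains independent. By~\eqref{eq:inherit}, conditions~\eqref{eq:dom} and~\eqref{eq:lin} hold for every output Bob, even when $A$ is included among the other systems. These linear conditions survive the random permutation. Hence $\rho'$ is admissible, and
\begin{equation}\label{eq:new}
\rho'_{AF}\le\lambda\,\omega_A\otimes\pi_F,\qquad\rho'_{AF}=(\widetilde\rho_{AF})^{T_F}.
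\end{equation}
The second relation follows from~\eqref{eq:tilde}, the first identity in~\eqref{eq:inherit}, and the self-adjointness of $\mathcal T_{\rho_C}$.

\emph{Iteration.}
Let $\omega^{(0)}$ be the marginal of $\omega$ with $3m_0$ Bobs, and let $\omega^{(j)}$ be the result of $j$ doublings. Put $H_j=H$ for even $j$ and $H_j=H^{T_F}$ for odd $j$. Writing $H=\sum_{v,w}H_{vw}\otimes|v\rangle\!\langle w|_F$, we have
\begin{equation}
\Tr[(\omega_A\otimes\pi_F)H^2]=\frac1{|F|}\sum_{v,w}\Tr[\omega_AH_{vw}H_{wv}],
\end{equation}
which is invariant under $T_F$. Together with~\eqref{eq:new}, this gives $\nn{H_j}_{\omega^{(j)}}\le\sqrt2\,\nn H_\omega$ for all $j$.

At stage $j$, the right side of~\eqref{eq:chain} is $I_0/(2^jm_0)\le5u\,2^{-j}\le1$. Lemma~\ref{lem:forge} and~\eqref{eq:new} yield
\begin{equation}
\Big|\Tr\big[H_j\omega^{(j)}_{AF}\big]-\Tr\big[H_{j+1}\omega^{(j+1)}_{AF}\big]\Big|\le4\sqrt{10u}\;2^{-j/2}\big(5+\ln(1/u)+j\ln2\big)\nn H_\omega .
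\end{equation}
We have $\sum_j2^{-j/2}<3.42$ and $\ln2\sum_jj2^{-j/2}<5.72$. Summing, we obtain for every even $j$
\begin{equation}\label{eq:58}
\Big|\Tr\big[H(\omega_{AF}-\omega^{(j)}_{AF})\big]\Big|\le58\sqrt u\,\big(5+\ln(1/u)\big)\nn H_\omega .
\end{equation}
Each doubling transposes the marginal of a single Bob, so $\omega^{(j)}_F=\omega_F$ for even $j$.

\emph{Rounding.}
We finish with the conditioning argument of~\cite{BH17,BBFS22}. Let $j$ be even, let $k'=3\cdot2^jm_0$, and fix an informationally complete POVM on $F$. Denote its outcome on Bob $i$ in the state $\omega^{(j)}$ by $Z_i$. The chain rule gives some $\ell<k'$ with $I(A;Z_{\ell+1}|Z_1^\ell)\le I_0/k'$.

Let $p_z$ be the distribution of $Z_1^\ell$, and let $\rho^z_{AF}$ be the conditional state of $A$ and Bob $\ell+1$. The measurement map is injective, so Pinsker's inequality implies
\begin{equation}\label{eq:ic}
\sum_zp_z\big\|\rho^z_{AF}-\rho^z_A\otimes\rho^z_F\big\|_1\le c_{A,F}\sqrt{I_0/k'},
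\end{equation}
where $c_{A,F}$ does not depend on $j$. Set $\alpha^z=\rho^z_A$ and $\tau^z=\rho^z_F$. Then $\sigma_A=\omega_A$ and $\sigma_F=\omega_F$. Condition~\eqref{eq:lin} gives $\tau^z_B=\pi_B$, and the independence of $A'$ gives $\alpha^z_{A'}=\omega_{A'}$.

The space $AF$ is fixed, and all norms on its operators are equivalent. For large $j$, the error from~\eqref{eq:ic} is thus at most $2\sqrt u\,\nn H_\omega$ for all $H$ simultaneously. Adding~\eqref{eq:58} proves~\eqref{eq:main}. The trace-norm bound follows because $\nn H_\omega^2\le\lambda+1$ when $\|H\|_\infty\le1$. \qed

\subsection{Proofs of the capacity bounds}\label{app:cap}

Consider a code with $M$ states $\rho_m$, decoding POVM $\{\Lambda_m\}$, and average error at most $\varepsilon$. Put $\Lambda_m^0=\Lambda_m$ and $\Lambda_m^1=I-\Lambda_m$. The operators $Q^{y_1^k}=\frac1M\sum_m\rho_m^T\otimes\bigotimes_i\Lambda_m^{y_i}$ are feasible with $q=1/M$, and they satisfy the PPT constraints. Hence $C^\varepsilon\le C_k^\varepsilon$, as in~\cite{MW14,SNW24}. The opposite direction rests on the following lemma.

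\begin{lemma}\label{lem:code}
Let $\{Q^{y_1^k}\}$ satisfy the constraints of the level-$k$ program with value $q$, except possibly the last inequality in~\eqref{eq:sdp2}. Let $\Pi$ be a projection on $B$ of rank $b\ge1$. Put $\Gamma_\Pi=\Pi\Gamma^{\mathcal N}\Pi$, and let $\mu\ge b\|\Gamma_\Pi\|_\infty$. Suppose that $0<\delta\le1$, that $u=(1+2\ln|A|)/k\le1$, and that $\sqrt\mu\,\zeta(u)\le\delta/2$. Then $\mathcal N$ has a code with at least $\delta^2/(4q)$ messages and average success probability at least $\Tr[Q\Gamma_\Pi]-3\delta$.
\end{lemma}

\begin{proof}
Restrict each Bob's input to the range of $\Pi$, and form the state
\begin{equation}
\omega=b^{-k}\sum_{y_1^k}\Pi^{\otimes k}Q^{y_1^k}\Pi^{\otimes k}\otimes\kb{y_1^k}.
\end{equation}
It has $\omega_A=\alpha$ and satisfies the hypotheses of Theorem~\ref{thm:main} with $\lambda=2$.

Let $H=b\,\Gamma_\Pi\otimes\kb0$, so that $0\le H\le\mu I$. By~\eqref{eq:sdp1},
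\begin{equation}
\Tr[H\omega_{AF}]=\Tr[Q\Gamma_\Pi]\le\Tr[(\alpha\otimes I)\Gamma_\Pi]=2\Tr[H(\alpha\otimes\pi_F)]\le1 .
\end{equation}
Since $H^2\le\mu H$, it follows that $\nn H_\omega^2\le2\mu$.

Take the ensemble from Theorem~\ref{thm:main}. Set $T_z=b\langle0|\tau^z|0\rangle$, so that $0\le T_z\le\Pi$, and set $\rho_z=(\alpha^z)^T$. Inequality~\eqref{eq:main} and the equality $\sigma_F=\omega_F$ give
\begin{equation}\label{eq:test}
s\coloneqq\sum_zp_z\Tr[T_z\mathcal N(\rho_z)]\ge\Tr[Q\Gamma_\Pi]-\delta,\qquad
\sum_zp_zT_z=\Pi(\Tr_AQ)\Pi\le qI .
\end{equation}

The rest is the random coding argument of~\cite{HN03,WR12}. The Hayashi--Nagaoka inequality states that, for $0\le S\le I$ and $T\ge0$,
\begin{equation}
I-(S+T)^{-1/2}S(S+T)^{-1/2}\le(1+\delta)(I-S)+(2+\delta+\delta^{-1})T .
\end{equation}
Draw $M=\lceil\delta^2/(4q)\rceil$ labels $z_m$ independently from $p$. Encode $m$ as $\rho_{z_m}$, and decode with the square-root measurement of the operators $T_{z_m}$. By~\eqref{eq:test}, the expected average error is at most
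\begin{equation}
(1+\delta)(1-s)+\frac4\delta(M-1)q\le1-s+2\delta .
\end{equation}
Some choice of labels does at least this well.
\end{proof}

Taking $\Pi=I$ in Lemma~\ref{lem:code} proves the upper bound in~\eqref{eq:sandwich}.

\begin{proof}[Proof of Theorem~\ref{thm:nshot}]
The lower bound follows from $C^\varepsilon\le C_k^\varepsilon$. For the upper bound, choose $R'>C_E(\mathcal N)$ and a positive integer $r$ such that $R'+r^{-1}\log_2|B|<R$. Put $\delta=(1-\varepsilon)/(10r^2)$.

We use the quantum reverse Shannon theorem~\cite{BDHSW14,BCR11}. It states that, for all large $n$, shared entanglement and at most $nR'$ bits of forward communication suffice to implement a channel $\mathcal M$ with $\frac12\|\mathcal M-\mathcal N^{\otimes n}\|_\diamond\le\delta$.

Write $\mathcal M=\sum_w\mathcal D_w\circ\mathcal E_w$, where $w$ is the message. Here $\mathcal E_w$ is a completely positive map from the input to the receiver's share of the entanglement, and $\mathcal D_w$ is the receiver's channel. The sum $\sum_w\mathcal E_w$ replaces its input by a fixed state $\xi$. Consequently, for some state $\beta$,
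\begin{equation}
\Gamma^{\mathcal M}\le I\otimes\sum_w\mathcal D_w(\xi)\le2^{nR'}I\otimes\beta .
\end{equation}

The eigenvalues of $\beta'=(\beta+\pi)/2$ lie in $[1/(2|B|^n),1]$. Split this range into $r$ intervals whose endpoints have ratio $\kappa=(2|B|^n)^{1/r}$, and let $\Pi_i$ be the corresponding nonzero spectral projections. Then $\|\Pi_i\beta'\Pi_i\|_\infty\Tr\Pi_i\le\kappa$. Therefore
\begin{equation}
\|\Pi_i\Gamma^{\mathcal M}\Pi_i\|_\infty\Tr\Pi_i\le\mu_n\coloneqq2\kappa\,2^{nR'} .
\end{equation}

Take an optimal solution of the level-$k_n$ program for $\mathcal N^{\otimes n}$, with value $q$. Since $0\le Q\le\alpha\otimes I$, the number $\Tr[Q\Gamma]$ is the acceptance probability of a test on the channel with Choi operator $\Gamma$. Thus $\Tr[Q\Gamma^{\mathcal M}]\ge1-\varepsilon-\delta\ge(1-\varepsilon)/2$. By the pinching inequality $\Gamma^{\mathcal M}\le r\sum_i\Pi_i\Gamma^{\mathcal M}\Pi_i$, some $i$ satisfies
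\begin{equation}
\Tr[Q\,\Pi_i\Gamma^{\mathcal M}\Pi_i]\ge\frac{1-\varepsilon}{2r^2}=5\delta .
\end{equation}

By the choice of $r$ and the monotonicity of $\zeta$, we have $\sqrt{\mu_n}\,\zeta((1+2n\ln|A|)/k_n)\to0$. For large $n$, Lemma~\ref{lem:code} therefore gives a code for $\mathcal M$ with at least $\delta^2/(4q)$ messages and success probability at least $2\delta$. On $\mathcal N^{\otimes n}$, the same code succeeds with probability at least $\delta$. Hence
\begin{equation}
C^\varepsilon_{k_n}(\mathcal N^{\otimes n})\le C^{1-\delta}(\mathcal N^{\otimes n})+\log_2(4/\delta^2).
\end{equation}
Since $\delta$ does not depend on $n$, the theorem follows.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

In both examples, the extension first measures each $B_i$ in the standard basis and obtains a question $j_i$. Its elements are then diagonal on the Bobs, so all PPT constraints hold. The rest of the measurement depends only on the set $S=\{j_1,\dots,j_k\}$, and equal questions receive equal answers. This ensures permutation invariance.

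\emph{Proposition~\ref{prop:lower}, first example.}
We use locally colourable graphs, in the spirit of~\cite{Erd62}. Let $\Delta=72^2$. For some $c>0$ and all large even $N$, there is a $\Delta$-regular graph on $N$ vertices with the following two properties.
\begin{itemize}
\item All eigenvalues of its adjacency matrix $\mathsf A$ are at least $-2\sqrt\Delta$.
\item Every set of at most $cN$ vertices induces a subgraph of average degree less than $3$.
\end{itemize}
A random regular graph has the first property with high probability by~\cite{Fri08}, and the second by~\cite[Theorem~4.16]{HLW06}. Repeatedly removing a vertex of degree at most $2$ shows that every set of at most $cN$ vertices is $3$-colourable.

Let $A$ consist of $N$ qubits, and define the Pauli operators $O_j=X_j\prod_{l<j,\,l\sim j}Z_l$. Two of them anticommute if their vertices are adjacent, and commute otherwise. Every nonempty product of distinct $O_j$ is traceless.

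Given $S$ with $|S|\le k=\lfloor cN\rfloor$, fix a $3$-colouring of $S$ and choose one of the three colours uniformly. Measure the operators $O_j$ of that colour, and answer the other questions with independent uniform signs. Condition~\eqref{eq:marg} then holds with
\begin{equation}
P^\pm=\tfrac12\big(I\pm\tfrac13H\big),\qquad H=\sum_jO_j\otimes\kb j .
\end{equation}
When $A$ is maximally mixed, the answers to distinct questions are independent and uniform. This gives~\eqref{eq:ns}.

To bound $\WL$, we use a Lov\'asz-type estimate as in~\cite{HO22}. For a state $\rho_A$, put $a_j=\Tr[\rho O_j]$ and $s=\sum_ja_j^2$. The matrix $V_{jl}=a_ja_l\operatorname{Re}\Tr[\rho O_jO_l]$ is positive semidefinite, vanishes on edges, and has trace $s$. The sum of its entries is $\Tr[\rho(\sum_ja_jO_j)^2]\ge s^2$. Since $\mathsf A\ge(\Delta/N)\mathbf 1\mathbf 1^T-2\sqrt\Delta\,I$, we have
\begin{equation}
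0=\Tr[\mathsf AV]\ge\Delta s^2/N-2\sqrt\Delta\,s .
\end{equation}
Thus $s/N\le1/36$, and so $\frac1N\sum_j|a_j|\le1/6$.

Apply this to Alice's normalized POVM elements. It shows that $\tr[H(\Lambda^+-\Lambda^-)]\le1/6$ for every $\Lambda\in\WL$, whereas $P$ gives the value $1/3$. As $\tr[H^2]=1$, we obtain $d_2(P,\Lambda)\ge1/(6\sqrt2)>1/9$.

\emph{Proposition~\ref{prop:lower}, second example.}
For a sufficiently small $c>0$, all large $d$, and $k=\lfloor cd\rfloor$, there is a $d\times d$ unitary $U$ all of whose $k\times k$ submatrices have norm at most $1/16$. To see this, take a $\frac14$-net of size at most $81^k$ in the unit sphere of each $k$-dimensional coordinate subspace. It suffices that $|\langle v|U|w\rangle|\le1/32$ for all pairs of net vectors, of which there are at most $(81ed/k)^{2k}$. For a Haar-random $U$, each pair fails with probability $(1-2^{-10})^{d-1}$. The union bound succeeds when $c$ is small.

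Let $\psi_1,\dots,\psi_{2d}$ be the projections onto the standard basis vectors and the columns of $U$. Then $\sum_j\psi_j=2I$. Two projections satisfy $\|\Pi+\Pi'\|_\infty\le1+\|\Pi\Pi'\|_\infty$, and therefore
\begin{equation}\label{eq:frame}
\sum_{j\in S}\psi_j\le\tfrac{17}{16}I\qquad\text{whenever }|S|\le k .
\end{equation}

Given $S$, measure $A$ with the elements $\frac{16}{17}\psi_j$ for $j\in S$, together with the complement of their sum. On outcome $j$, the Bobs with question $j$ answer $0$. All other answers are $1$. Summing over the last answer gives the same construction for $k-1$ Bobs. Hence~\eqref{eq:marg} and~\eqref{eq:ns} hold, with $P^0=\frac{16}{17}\sum_j\psi_j\otimes\kb j$.

Let $H=\sum_j(\psi_j-\frac2kI)\otimes\kb j$. Then $\tr[HP^0]=\frac{16}{17d}(1-\frac2k)$. For any state $\rho_A$, at most $k$ indices have $\Tr[\rho\psi_j]>2/k$. By~\eqref{eq:frame}, every $\Lambda\in\WL$ therefore satisfies $\tr[H\Lambda^0]\le\frac{17}{32d}$. For large $d$, this gives
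\begin{equation}
\tr[H(P^0-\Lambda^0)]\ge\frac1{3d}.
\end{equation}
Both $\tr[H^2]$ and $\tr|H|$ are $O(1/d)$. It follows that $d_2(P,\Lambda)=\Omega(1/\sqrt k)$ and $\|P^0-\Lambda^0\|_\infty=\Omega(1)$.

\emph{The example in Theorem~\ref{thm:oneshot}.}
Consider the channel with Choi operator $\Gamma=\frac12\sum_j\psi_j\otimes\kb j$, for which $\mu=d$. Divide the preceding extension by $d$. The result is a feasible point with $\alpha=\pi_A$, $\Tr[Q\Gamma]=16/17\ge15/16$, and $q=1/d$. Hence $C_k^{1/16}\ge\log_2d$.

The channel output is classical, so an optimal decoder for $M$ messages partitions the $2d$ outputs into decoding sets. At most $2d/k$ of these sets have more than $k$ elements. By~\eqref{eq:frame}, every other message is decoded correctly with probability at most $17/32$. An average success probability of $3/4$ thus requires $2d/(kM)\ge7/32$. Therefore $M\le10d/k=O(1)$. \qed

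\end{document}
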